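\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{prop}{\textbf{Proposition}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newcommand{\Bopt}{B_{\mathrm{opt}}}
\newcommand{\Bcas}{B_{\mathrm{cas}}}
\newcommand{\done}{\hfill$\blacksquare$}

\begin{document}

\title{Exact Segments and a Factor-Two Bound for the Rate Region of the $(n,k,d)$ Exact-Repair Regenerating Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study exact-repair regenerating codes with $n>d\ge k\ge3$ and arbitrary, possibly nonlinear, encoding and repair functions. Three results compare the optimal bandwidth-storage tradeoff with that of cascade codes. First, at every operating point, the amount by which the storage of $k$ nodes exceeds the file size is at least a fraction $1-\frac{k}{2(d+1)}>\frac12$ of its value for cascade codes. Second, for all parameters, the cascade tradeoff is exactly optimal on the segment next to the minimum bandwidth point and on the two segments next to the minimum storage point. Third, the cascade code of mode $\nu$ is exactly optimal whenever $k/(d-k+1)$ exceeds a fixed polynomial in $\nu$. The remaining segments are determined only approximately.
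\end{abstract}

\section{Introduction}
In the regenerating code model of Dimakis {\em et al.} \cite{Dimakis}, a file of size $B$ is spread over $n$ nodes of capacity $\alpha$. Any $k$ nodes must determine the file, and a lost node is rebuilt from $d$ helpers that send $\beta$ units each. The cut-set bound gives the optimal tradeoff when the new node may differ from the lost one. Tian \cite{Tian433} determined the rate region under exact repair for $(n,k,d)=(4,3,3)$, and found it to be strictly smaller than the cut-set region.

The best known general construction is the family of cascade codes of Elyasi and Mohajer \cite{Cascade}. It has $k$ modes, running from the minimum bandwidth regenerating (MBR) point to the minimum storage regenerating (MSR) point, and it is conjectured to be optimal. Within the class of linear codes, a tight converse was found for $k=d$ in \cite{Prakash,Duursma}, and recently for all parameters by Tian \cite{TianLinear}. For unrestricted codes, tight converses have been published for $(5,4,4)$ \cite{Tian544}, for $k=3$ \cite{Sasidharan}, for $k=d$ \cite{TianKD}, and for $k=4$ \cite{Mohajer}. Outer bounds for general parameters appear in \cite{Duursma,Sasidharan,MohajerTandon}.

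This work treats unrestricted codes for general $(n,k,d)$. We determine the excess storage $kα-B$ within a factor smaller than two on the whole tradeoff. We also prove that the boundary segment found in \cite{Tian433} has an exact counterpart at each end of the tradeoff, for all parameters. Finally, we prove that cascade codes of arbitrarily high mode are exactly optimal once $d-k+1$ is small enough relative to $k$. We do not prove the full conjecture.

The closest earlier work is \cite{TianKD,Mohajer,TianLinear}. Repairing nodes in a fixed order goes back to \cite{Duursma}. Giving each node a conditionally independent copy of other variables is the idea of \cite{TianKD}, and \cite{Mohajer} applies it to the helpers outside a reconstruction set. The linear converse \cite{TianLinear} combines an ordered repair inequality with a deletion inequality for ranks of subspaces. Inequality (\ref{eq:row}) below, in the case $m=k$, is an entropy version of the former. We have no entropy version of the latter, and each of our three results uses a different substitute for it.

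Section \ref{sec:def} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:ach} covers achievability, Section \ref{sec:conv} proves the converses, and Section \ref{sec:concl} says what remains.

\section{Problem Definition}\label{sec:def}

\subsection{Exact-Repair Regenerating Codes}
Throughout, $n>d\ge k\ge3$, $[m]=\{1,\ldots,m\}$ and $x_+=\max(x,0)$.

\begin{definition}
An $(n,k,d)$ exact-repair regenerating code consists of a file $M$, uniform on a finite set, and node contents $W_1,\ldots,W_n$ that are functions of $M$. Any $k$ of them determine $M$. For each node $j$ and each set of $d$ other nodes, every helper $i$ in the set sends a function $S_{i,j}$ of $W_i$, and these $d$ messages determine $W_j$. The functions may depend on the helper set.
\end{definition}

\begin{definition}
For $\alpha,\beta>0$, let $\Bopt(\alpha,\beta)$ be the supremum of $B=H(M)$ over all codes and all bases of the logarithm such that the node alphabets have log-size at most $\alpha$ and the message alphabets have log-size at most $\beta$. The rate region is $\{(\bar\alpha,\bar\beta):\Bopt(\bar\alpha,\bar\beta)\ge1\}$.
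\end{definition}

\subsection{Some Further Notation}
We write
\[
r=d-k,\qquad s=d-k+1,\qquad y=\alpha-s\beta,\qquad D=k\alpha-B .
\]
Both $y$ and the excess storage $D$ vanish at the MSR point. They enter our bounds through the expression
\begin{equation}\label{eq:mono}
my-tD=tB-(tk-m)\alpha-ms\beta,\qquad m\le k,\quad t\ge1,
\end{equation}
which is nonincreasing in $\alpha$ and $\beta$.

\subsection{Review of the Cut-Set Bound and Cascade Codes}
The cut-set bound \cite{Dimakis} is $B\le\sum_{i=0}^{k-1}\min(\alpha,(d-i)\beta)$. In particular,
\begin{equation}\label{eq:cut}
B\le\Big(kd-\binom k2\Big)\beta,\qquad D\ge y,\qquad D\ge0 .
\end{equation}
For a mode $\nu\in[k]$ and a set $T\subseteq[k]$, put $w(T)=r^{\nu-|T|}$ if $|T|\le\nu$, with $0^0=1$, and $w(T)=0$ otherwise. The cascade parameters are
\[
\alpha_\nu=\sum_Tw(T),\qquad \beta_\nu=\sum_{T\ni1}w(T),\qquad D_\nu=\binom{k}{\nu+1},\qquad B_\nu=k\alpha_\nu-D_\nu .
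\]
Since $k\beta_\nu/\alpha_\nu$ is the $w$-average of $|T|$, the ratio $\alpha_\nu/\beta_\nu$ decreases with $\nu$, from $d$ to $s$. Define $\Bcas(\alpha,\beta)$ to equal $B_\nu$ at $(\alpha_\nu,\beta_\nu)$ and to be linear on the cone spanned by any two consecutive modes. Set $\Bcas=B_1\beta$ for $\alpha\ge d\beta$, and $\Bcas=k\alpha$ for $\alpha\le s\beta$.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{th:approx}
For all $n>d\ge k\ge3$ and all $\alpha,\beta>0$,
\[
\Big(1-\frac{k}{2(d+1)}\Big)(k\alpha-\Bcas)\ \le\ k\alpha-\Bopt\ \le\ k\alpha-\Bcas .
\]
\end{theorem}

\begin{theorem}\label{th:ends}
For all $n>d\ge k\ge3$, every exact-repair regenerating code satisfies
\begin{align}
\binom{k-1}{2}\beta&\ge(k-1)y-D+\Big(1+\frac{3r}{k}\Big)(ky-2D),\label{eq:first}\\
\beta&\ge\sum_{t=1}^{k-1}s^{t-1}\big((t+1)y-tD\big).\label{eq:last}
\end{align}
Consequently $\Bopt=\Bcas$ whenever $\alpha/\beta\ge\alpha_2/\beta_2$ or $\alpha/\beta\le\alpha_{k-2}/\beta_{k-2}$.
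\end{theorem}

\begin{theorem}\label{th:corner}
There is an absolute constant $C$ such that $\Bopt(\alpha_\nu,\beta_\nu)=B_\nu$ whenever $n>d\ge k\ge(2\nu)^C(d-k+1)$.
\end{theorem}

For $(4,3,3)$, both (\ref{eq:first}) and (\ref{eq:last}) reduce to the bound $4\alpha+6\beta\ge3B$ of \cite{Tian433}. For $k=4$ they are the two bounds of \cite{Mohajer}.

The cut-set bound gives no constant factor in Theorem \ref{th:approx}. To see this, take $d=2k$ and the least $\nu$ with $\nu!\ge k$. At mode $\nu$ we then have $y=\binom{k-1}{\nu}\le k^{\nu-1}\le\beta$, so the cut-set bound gives only $D\ge y=\frac{\nu+1}{k}D_\nu$. Theorem \ref{th:approx} gives $D\ge\frac34D_\nu$.

\section{Achievability Proof}\label{sec:ach}
By \cite[Theorem 1]{Cascade}, for every $n>d\ge k$, every $\nu\in[k]$ and every sufficiently large finite field, there is an exact-repair code with parameters $(\alpha_\nu,\beta_\nu,B_\nu)$. Space-sharing gives $\Bopt\ge\Bcas$, which is the achievability part of all three theorems. \done

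We record two identities for these parameters. Fix $\nu$. Let $g(T)=sw(T)$ if $|T|\ne\nu+1$, and $g(T)=1$ if $|T|=\nu+1$. For $l\notin T$ we have $w(T)+w(T\cup\{l\})=g(T\cup\{l\})$. Hence, for $A\subseteq[k]\setminus\{l\}$ and any function $\psi$,
\begin{equation}\label{eq:wg}
\sum_Tw(T)\psi(T\cap A)=\sum_{T\ni l}g(T)\psi(T\cap A).
\end{equation}
Taking $\psi=1$ gives $y_\nu:=\alpha_\nu-s\beta_\nu=\binom{k-1}{\nu}$. Next define
\[
\Phi^*_t(e)=\sum_Tw(T)\big(|T\cap[e]|-t\big)_+ .
\]
By (\ref{eq:wg}), $\Phi^*_{t-1}(e)-\Phi^*_t(e)$ is the total $g$-weight of the sets that contain $e+1$ and at least $t$ smaller elements. Summing over $e<m$ gives $\sum_Tg(T)(|T\cap[m]|-t)_+$. Therefore
\begin{equation}\label{eq:formal}
\sum_{e=0}^{m-1}\big[\Phi^*_{t-1}(e)-\Phi^*_t(e)\big]-s\Phi^*_t(m)
=my_\nu-\sum_{|T|=\nu+1}\min\big(|T\cap[m]|,t\big).
\end{equation}
The right side equals $my_\nu-tD_\nu$ when $t\le\nu+1-(k-m)$.

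\section{Converse Proof}\label{sec:conv}

\subsection{A Symmetry Reduction}
Keep only $d+1$ nodes, so that each node has a single helper set, and let $P=\{k+1,\ldots,d+1\}$. Thus $|P|=s$. As in \cite{Tian433}, store one independent file for every permutation of the nodes, using the correspondingly permuted code. This multiplies $\alpha,\beta,B$ by the same factor.

Relabeling the nodes of the new code only reorders its components. So the joint law of the $W_i$ and $S_{i,j}$ is invariant under relabeling, up to fixed bijections of the alphabets. In particular, a channel with input $W_l$ can be transferred to any other node along a relabeling.

We work with such a symmetric code and take $\alpha=H(W_i)$ and $\beta=H(S_{i,j})$. By (\ref{eq:mono}), the resulting bounds stay valid when $\alpha,\beta$ are replaced by larger numbers.

\subsection{A Side-Information Inequality}
Put $S_{l,l}=W_l$. For a node $l$, a set of nodes $A$, an integer $t\ge0$ and a finite random variable $Z$, define
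\[
\phi_t^{l,A}(Z)=\sum_{j\in A}I(S_{l,j};Z)-tI(W_l;Z).
\]
This depends only on the channel from $W_l$ to $Z$. If $l\in A$ and $t\geq1$, it equals $\phi_{t-1}^{l,A\setminus\{l\}}(Z)$. For $l\notin A$ and $|A|=e\le k$, let $S_{l,A}=(S_{l,j})_{j\in A}$ and
\[
\Phi_t(e)=\sup_Z\phi_t^{l,A}(Z),\qquad f(e)=H(S_{l,A}).
\]
By symmetry these do not depend on $l$ or $A$. Functionals of this kind are familiar from the Gray--Wyner problem \cite{GrayWyner} and from entropic Brascamp--Lieb inequalities \cite{Carlen}.

Clearly $\Phi_t(e)\ge0$, $\Phi_0(e)=e\beta$, and $\Phi_t(e)=0$ for $e\le t$. Since $\sum_{j\in A}H(S_{l,j}|Z)\ge H(S_{l,A}|Z)$, we also have
\begin{equation}\label{eq:phi1}
\phi_1^{l,A}(Z)\le e\beta-f(e)-I(W_l;Z|S_{l,A}),\qquad \Phi_1(e)=e\beta-f(e),
\end{equation}
where the supremum is attained by $Z=S_{l,A}$.

A \emph{configuration} consists of a number $m\in[k]$, variables $Z_l$ for $l\in[m]$, and variables $V_q$ for $q\in P$. Given $M$, these variables are drawn independently, each through a channel from its own node. Write
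\[
Y=(V_P,W_{m+1},\ldots,W_k),\qquad E_l=(W_{[l-1]},Z_{[m]},Y),\qquad X_l=(Z_{[l-1]},Y).
\]

\begin{lemma}\label{lem:step}
For every configuration, every $t\ge1$ and every $m'\le m$,
\begin{align}
\sum_{l\le m}\phi_{t-1}^{l,[l-1]}(E_l)&\ge\sum_{l\le m}\phi_t^{l,[l-1]}(Z_l)+my-tD+\sum_{q\in P}\phi_t^{q,[m]}(V_q),\label{eq:step1}\\
\sum_{l\le m}\phi_t^{l,[m']}(E_l)&\ge\sum_{l\le m}\phi_t^{l,[m']}(Z_l)+m'y-tD+\sum_{q\in P}\phi_t^{q,[m']}(V_q)-\sum_{l,j\le m}I(S_{l,j};X_l).\label{eq:step2}
\end{align}
\end{lemma}

\emph{Proof.} The chain rule and file reconstruction give $\sum_lH(W_l|E_l)=H(M|Z_{[m]},Y)$. Conditional independence gives $I(M;Z_{[m]},V_P)\le\sum_lI(W_l;Z_l)+\sum_qI(W_q;V_q)$. Also $H(W_{m+1},\ldots,W_k)\le(k-m)\alpha$. Together these give
\begin{equation}\label{eq:cost}
\sum_{l\le m}I(W_l;E_l|Z_l)\le D+\sum_qI(W_q;V_q).
\end{equation}

Fix $j\le m$. Given $E_j$, the messages to $j$ from nodes $j+1,\ldots,m$ and from $P$ determine $W_j$. Hence
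\[
\sum_{l=j}^mH(S_{l,j}|E_l)\le H(S_{j,j},\ldots,S_{m,j}|E_j)\le\sum_{l=j+1}^mH(S_{l,j}|Z_l)+\sum_qH(S_{q,j}|V_q),
\]
that is,
\[
\sum_{l=j}^mI(S_{l,j};E_l|Z_l)\ge y-I(W_j;Z_j)+\sum_qI(S_{q,j};V_q).
\]
Sum over $j\le m$ and subtract $t$ times (\ref{eq:cost}). Since $E_l$ contains $Z_l$, the result is (\ref{eq:step1}).

For (\ref{eq:step2}), let $U=(S_{1,j},\ldots,S_{m,j})$. Then
\begin{align*}
\sum_{l\le m}H(S_{l,j}|E_l)&\le H(U|Z_{[m]},Y)=H(U|Y)-I(U;Z_{[m]}|Y),\\
H(U|Y)&\le(m-1)\beta+\sum_qH(S_{q,j}|V_q),\\
I(U;Z_{[m]}|Y)&\ge\sum_{l\le m}I(S_{l,j};Z_l|X_l)\ge\sum_{l\le m}\big[I(S_{l,j};Z_l)-I(S_{l,j};X_l)\big],
\end{align*}
where the second line uses the repair of node $j$. It follows that
\[
\sum_{l\le m}I(S_{l,j};E_l|Z_l)\ge y+\sum_qI(S_{q,j};V_q)-\sum_{l\le m}I(S_{l,j};X_l).
\]
Sum over $j\le m'$ and subtract $t$ times (\ref{eq:cost}). \done

The channels in (\ref{eq:step1}) can be optimized separately. Thus, for $m\in[k]$ and $t\ge1$,
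\begin{equation}\label{eq:row}
\sum_{e=0}^{m-1}\big[\Phi_{t-1}(e)-\Phi_t(e)\big]-s\Phi_t(m)\ge my-tD .
\end{equation}

\subsection{Converse Proof of Theorem \ref{th:approx}}
We eliminate $\Phi$ from (\ref{eq:row}) with negative binomial weights. Consider independent trials with success probability $1/s$. Let $\tau_u$ be the time of the $u$-th success, with $\tau_0=0$. Fix $\mu$ with $2\le\mu\le k-1$, and put
\[
\omega(m,t)=\Pr\{\tau_{\mu-t}=k-m\}\qquad\text{for }1\le t\le\mu,\quad t<m\le k,
\]
and $\omega(m,t)=0$ otherwise.

\begin{prop}\label{prop:walk}
Every exact-repair regenerating code satisfies
\begin{equation}\label{eq:walk}
D\sum_{m,t}t\,\omega(m,t)\ \ge\ y\sum_{m,t}m\,\omega(m,t)-\beta\sum_m\binom m2\omega(m,1).
\end{equation}
\end{prop}

\emph{Proof.} Add the inequalities (\ref{eq:row}) with weights $\omega(m,t)$. Let $1\le t<\mu$ and $u=\mu-t$. The term $\Phi_t(k)$ does not occur, and $\Phi_t(e)=0$ for $e\le t$. For $t<e<k$, the coefficient of $\Phi_t(e)$ is
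\[
\Pr\{\tau_{u-1}<k-e\}-\Pr\{\tau_u<k-e\}-s\Pr\{\tau_u=k-e\}.
\]
This is zero: the difference of the first two terms and $s\Pr\{\tau_u=k-e\}$ both equal the probability of exactly $u-1$ successes in $k-e-1$ trials. The terms $\Phi_\mu(e)\ge0$ have nonpositive coefficients. The terms $\Phi_0(e)=e\beta$ add up to $\beta\sum_m\binom m2\omega(m,1)$. \done

Now let $\nu\in\{\mu-1,\mu\}$. The same cancellation applies to (\ref{eq:formal}), and $\Phi^*_\mu=0$. So at $(\alpha_\nu,\beta_\nu)$ the right side of (\ref{eq:walk}) equals
\begin{equation}\label{eq:eval}
\sum_{m,t}\omega(m,t)\sum_{|T|=\nu+1}\min\big(|T\cap[m]|,t\big)\ \ge\ D_\nu\sum_{m,t}t\,\omega(m,t)\frac mk .
\end{equation}
Here we used $\min(h,t)\ge ht/(\nu+1)$ for $0\le h,t\le\nu+1$.

Put $\pi(z)=\sum_tt\,\omega(k-z,t)$, so that $\pi(0)=\mu$. If $G_z$ counts the successes in the first $z$ trials, then for $1\le z\le k-1$,
\[
\pi(z)=\frac1s\,\mathbb E\Big[(\mu-1-G_{z-1})_+\,\mathbf 1\{z-1-G_{z-1}<k-\mu\}\Big].
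\]
Both factors inside the expectation are nonincreasing in $z$, and hence so is $\pi(z)$. Let $\Pi=\sum_{z=1}^{k-1}\pi(z)\le k\mu/s$. Chebyshev's sum inequality gives $\sum_zz\pi(z)\le k\Pi/2$. Therefore
\[
\frac{\sum_{m,t}t\,\omega(m,t)\,m/k}{\sum_{m,t}t\,\omega(m,t)}\ge1-\frac{\Pi}{2(\mu+\Pi)}\ge1-\frac{k}{2(k+s)}=1-\frac{k}{2(d+1)} .
\]
The right side of (\ref{eq:walk}) and $k\alpha-\Bcas$ are both linear on the cone spanned by modes $\mu-1$ and $\mu$. This proves the theorem on that cone. In the remaining ranges, $\alpha/\beta\ge d$ and $\alpha/\beta\le\alpha_{k-1}/\beta_{k-1}$, the bounds (\ref{eq:cut}) give $\Bopt=\Bcas$. \done

When $d=k$ we have $\tau_u=u$, so every minimum with positive weight in (\ref{eq:eval}) equals $t$. Then (\ref{eq:walk}) is tight, and we recover the theorem of \cite{TianKD}.

For given parameters, (\ref{eq:walk}) can be much sharper than the uniform factor. For $(n,6,7)$, the cases $\mu=3,4$ read $29D\ge64y-13\beta$ and $121D\ge192y-9\beta$. Modes $2,3,4$ have $(\alpha,\beta,B)=(22,6,112)$, $(42,16,237)$ and $(57,26,336)$. Together with Theorem \ref{th:ends}, this gives $\Bopt\le1.006\,\Bcas$ at every operating point.

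\subsection{Converse Proof of Theorem \ref{th:ends}}
For $\mu=k-1$, the only nonzero weights are $\omega(t+1,t)=s^{t-k+1}$, and (\ref{eq:walk}) becomes (\ref{eq:last}). For $\nu\ge k-2$ and $m=t+1$, every minimum in (\ref{eq:eval}) equals $t$. So modes $k-2$ and $k-1$ meet (\ref{eq:last}) with equality. To prove (\ref{eq:first}) we need one more inequality.

\begin{lemma}\label{lem:peel}
$\displaystyle k\Phi_1(k-1)-2\sum_{e=0}^{k-1}\Phi_1(e)\ge ky-2D$.
\end{lemma}

\emph{Proof.} For $0\le m\le k$, let $Q_m$ consist of $W_{m+1},\ldots,W_k$ and all $S_{l,j}$ with $l\le m<j\le k$. For $m\ge1$, let $U_m=(S_{l,m})_{l<m}$ and $h_m=H(W_m|U_m,Q_m)$. Set $h_0=0$. The repair of node $k$ gives $h_k\le s\beta$.

The tuple $Q_k$ is empty, $Q_0$ determines $M$, and $(Q_m,U_m,W_m)$ determines $Q_{m-1}$. Moreover $H(S_{l,m}|Q_m)\le f(k-m+1)-f(k-m)$ for $l<m$. Hence
\begin{equation}\label{eq:peel1}
B\le\sum_{m=1}^k\Big((m-1)\big[f(k-m+1)-f(k-m)\big]+h_m\Big)=\sum_{e<k}f(e)+\sum_{m=1}^kh_m .
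\end{equation}

Let $p<m$. In the definition of $h_{m-1}$, permute $[m]$ so that $m-1\mapsto m$ and $m\mapsto p$. The conditioning variables then determine $U_m$, $Q_m$ and $S_{m,p}$. So $h_{m-1}\le H(W_m|U_m,Q_m,S_{m,p})$, which means $H(S_{m,p}|U_m,Q_m)\le h_m-h_{m-1}$. Since $Q_m$ contains $S_{m,j}$ for $m<j\le k$, we obtain
\[
h_m\le H(W_m|S_{m,[k]\setminus\{m\}})+\sum_{p<m}H(S_{m,p}|U_m,Q_m)\le\alpha-f(k-1)+(m-1)(h_m-h_{m-1}).
\]
Summing over $m\in[k]$ gives $2\sum_mh_m\le k\alpha-kf(k-1)+kh_k$. With (\ref{eq:peel1}) and $h_k\le s\beta$, this yields
\[
2\sum_{e<k}f(e)-kf(k-1)\ge2B-k\alpha-ks\beta=ky-2D .
\]
By (\ref{eq:phi1}), this is the claim. \done

Let $\Sigma=\sum_{e<k}\Phi_1(e)$. Inequality (\ref{eq:row}) with $(m,t)=(k,2)$ gives $\Sigma\ge ky-2D$. Lemma \ref{lem:peel} then gives $\Phi_1(k-1)\ge\frac3k(ky-2D)$. Inequality (\ref{eq:row}) with $(m,t)=(k-1,1)$ reads
\[
\binom{k-1}2\beta\ge(k-1)y-D+\Sigma+r\,\Phi_1(k-1),
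\]
and (\ref{eq:first}) follows. Mode 1 has $(\beta,y,D)=(1,k-1,\binom k2)$, and mode 2 has $(\beta,y,D)=(d-1,\binom{k-1}2,\binom k3)$. Both meet (\ref{eq:first}) with equality. Together with (\ref{eq:cut}), this proves the theorem. \done

\subsection{Converse Proof of Theorem \ref{th:corner}}
The case $d=k$ was settled above, so let $r\ge1$. Suppose that a symmetric code has $H(W_i)\le\alpha_\nu$, $H(S_{i,j})\le\beta_\nu$ for $i\ne j$, and $B=B_\nu+\delta$ with $\delta>0$. Then $my-tD\ge my_\nu-tD_\nu+t\delta$ by (\ref{eq:mono}). Put $\kappa=k-\nu\ge k/2$. In this subsection, $O(x)$ denotes a quantity of absolute value at most $(2\nu)^cx$, where $c$ is an absolute constant independent of $C$.

We build channels whose values $\phi$ are meant to reach $\Phi^*$, and we bound their shortfall in terms of itself. Inequality (\ref{eq:step2}) controls the sum of the shortfalls of about $k$ nodes, so the average shortfall contracts when $s/k$ is small.

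\subsubsection{Construction of the channels}
A \emph{step} takes a configuration and replaces the channel of each $Z_l$ by the conditional law of $E_l$ given $W_l$. The next step draws its variables afresh. Let $V^{(0)}$ be the constant channel. For $i=0,\ldots,\nu-1$, define \emph{run $i$} and the channel $V^{(i+1)}$ as follows.

Start with constant $Z_1,\ldots,Z_k$ and perform steps $u=0,\ldots,\nu$. With $v=\min(u,i)$, step $u$ uses $m=k-v$ and the channel $V^{(v)}$ at every node of $P$. Nodes $l>m$ keep their last channel.

The channel $V^{(i+1)}$ at a node $q\in P$ picks $L$ uniformly from $[\kappa]$. It outputs $L$ together with the output of the final channel of node $L$ in run $i$. That channel is transferred to $q$ along the relabeling that maps $L$ to $q$ and is increasing on the other nodes. For $\kappa<m\le k$, this relabeling maps $[m]\setminus\{L\}$ onto $[m-1]$.

Say that a channel \emph{dominates} another if the latter can be simulated from its output. The channel produced by a step dominates the one it replaces. A step is also monotone: if the channels of the configuration are replaced by dominating ones, or $m$ is decreased, then the old $E_l$ can be simulated from the new one. By induction, $V^{(i+1)}$ dominates $V^{(i)}$.

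Call steps $0,\ldots,\nu-1$ of run $\nu-1$ the \emph{main run}, and let $\hat Z_l$ be the channel it leaves at node $l$. For $l\le\kappa$, monotonicity shows that $\hat Z_l$ dominates the channel of node $l$ at the start of every step of every run.

\subsubsection{The shortfalls}
For $0\le v\le\nu$ define
\[
\mathcal F_v=\{T\subseteq[k]:|T\cap[k-v]|>\nu-v\},\qquad a_v=\sum_{T\in\mathcal F_v}w(T),\qquad b_v=\sum_{T\in\mathcal F_v,\ T\ni1}w(T).
\]
The families $\mathcal F_v$ increase with $v$ and contain all sets of size $\nu+1$. Directly from the definition of $\Phi^*$,
\begin{equation}\label{eq:lin}
\Phi^*_t(e)=eb_v-ta_v\quad\text{for }(e,t)=(k-v,\nu-v),\ (k-v,\nu-v+1),\ (k-v-1,\nu-v).
\end{equation}
Let $l\notin A$ and $|A|=k-v$. A channel at node $l$ is \emph{$\eta$-close at level $v$ on $A$} if $\phi_t^{l,A}\ge\Phi^*_t(k-v)-\eta$ for both $t\in\{\nu-v,\nu-v+1\}$.

Let $N\ge0$ be the least number such that each $V^{(v)}$, $0\le v\le\nu$, is $N$-close at level $v$ on $[k-v]$. Let $N'\ge0$ be the least number such that
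\[
\sum_{j\le m}I(S_{q,j};V^{(v)})\ge mb_v-N'\qquad\text{for all }v<\nu,\quad\kappa<m\le k-v .
\]
The channel $V^{(0)}$ has no shortfall, because $a_0=b_0=0$.

We claim that, for $0\le v\le\nu$ and $t\in\{\nu-v,\nu-v+1\}$,
\begin{equation}\label{eq:upper}
\Phi_t(k-v)=\Phi^*_t(k-v)+O(N),\qquad\sum_{e<k-v}\big[\Phi_t(e)-\Phi^*_t(e)\big]=O(sN),\qquad\delta=O(sN).
\end{equation}
Fix $\epsilon\in\{0,1\}$ and put $t_v=\nu-v+\epsilon$. Let
\[
\xi_v=\Phi_{t_v}(k-v)-\Phi^*_{t_v}(k-v),\qquad\zeta_v=\sum_{e\le k-v}\big[\Phi_{t_v}(e)-\Phi^*_{t_v}(e)\big].
\]
Subtracting (\ref{eq:formal}) from (\ref{eq:row}) at $(m,t)=(k-v,t_v)$ gives $\zeta_{v+1}\ge\zeta_v+r\xi_v+\delta$ for $v<\nu+\epsilon$. We have $\zeta_0\ge0$ since $\Phi^*_{t_0}=0$. We have $\zeta_{\nu+\epsilon}\le0$ and $\xi_{\nu+\epsilon}\le0$ since $\Phi_0(e)\le e\beta_\nu$. Finally, $\xi_v\ge-N$ for $v\le\nu$. As $r\ge1$, these facts imply (\ref{eq:upper}).

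Suppose now that $Z$ is $\eta$-close at a level $v<\nu$ on $A$, with $\eta\ge N$. By (\ref{eq:upper}), both of its values $\phi_t^{l,A}(Z)$ are within $O(\eta)$ of (\ref{eq:lin}). Hence
\begin{equation}\label{eq:pin}
I(W_l;Z)=a_v+O(\eta),\qquad\sum_{j\in A}I(S_{l,j};Z)=|A|b_v+O(\eta).
\end{equation}
For $j\in A$ we also have $I(S_{l,j};Z)\ge\phi_{\nu-v}^{l,A}(Z)-\Phi_{\nu-v}(k-v-1)\ge b_v-O(\eta)$, by (\ref{eq:lin}) and by (\ref{eq:upper}) at level $v+1$. Thus, if $A'\subseteq A$, $|A\setminus A'|\le\nu$ and $0\le t\le\nu+1$, then
\begin{equation}\label{eq:sub}
\phi_t^{l,A'}(Z)\le|A'|b_v-ta_v+O(\eta).
\end{equation}

\subsubsection{The main run is nearly optimal}
Let $Z_l^v$ be the channel of node $l$ after $v$ steps of the main run. For $0\le v\le\nu$ and $t\in\{\nu-v,\nu-v+1\}$, we claim that
\begin{equation}\label{eq:main}
\sum_{l\le k-v}\phi_t^{l,[l-1]}(Z_l^v)\ge\sum_{e<k-v}\Phi^*_t(e)-O(sN).
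\end{equation}
This is trivial for $v=0$. Given it for $v<\nu$, (\ref{eq:step1}) and (\ref{eq:formal}) yield
\[
\sum_{l\le k-v}\phi_{t-1}^{l,[l-1]}(Z_l^{v+1})\ge\sum_{e<k-v}\Phi^*_{t-1}(e)-O(sN).
\]
Bounding the term $l=k-v$ from above by (\ref{eq:upper}) gives (\ref{eq:main}) for $v+1$. The errors in this induction only add up. Bounding the sum of the other terms instead shows that
\begin{equation}\label{eq:drop}
Z_{k-v}^{v+1}\text{ is $O(sN)$-close at level $v+1$ on $[k-v-1]$.}
\end{equation}

\subsubsection{The last term of (\ref{eq:step2}) is small}
Consider any step of any run. We first show that $\sum_{l\le m}I(W_l;X_l)=O(sN)$. By domination, we may assume that $Z_l$ has the channel $\hat Z_l$ for $l\le\kappa$, that $Z_l=W_l$ for $l>\kappa$, and that $V_q$ has the channel $V^{(\nu-1)}$. For $l\le\kappa$ and $q\in P$ put
\[
\Omega_l=S_{l,[l-1]},\quad\theta_l=I(W_l;Z_l|\Omega_l),\qquad\Omega_q=S_{q,[\kappa]},\quad\theta_q=I(W_q;V_q|\Omega_q).
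\]
Use (\ref{eq:phi1}), (\ref{eq:upper}) and (\ref{eq:main}) with $v=\nu$ and $t=1$. They give $\sum_{l\le\kappa}\theta_l=O(sN)$. Likewise $\theta_q=O(N)$, because $V^{(\nu)}$ dominates $V^{(\nu-1)}$ and is $N$-close at level $\nu$. Substituting $f(e)\le e\beta_\nu-\Phi_1(e)$, and using (\ref{eq:upper}) and (\ref{eq:formal}) at $(m,t)=(\kappa,1)$, we also get
\[
\Theta:=\sum_{e<\kappa}f(e)+sf(\kappa)+\nu H(W_1)-B\le O(sN).
\]

Define $R_l=(\Omega_l,Z_l)$ for $l\le\kappa$, $R_l=W_l$ for $\kappa<l\le k$, and $R_q=(\Omega_q,V_q)$ for $q\in P$. The $\Omega$'s and $W_{\kappa+1},\ldots,W_k$ repair nodes $1,\ldots,\kappa$ in turn, and so determine $M$. By conditional independence,
\[
\sum_{i=1}^{d+1}H(R_i)-H(R_1,\ldots,R_{d+1})=\Theta+\sum_{l\le\kappa}\theta_l+\sum_{q\in P}\theta_q=O(sN).
\]
Expand the left side by the chain rule, taking first $P$, then $m+1,\ldots,k$, then $1,\ldots,m$. This shows that $\sum_{l\le m}I(R_l;X_l)=O(sN)$.

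For $l>\kappa$ we have $R_l=W_l$. For $l\le\kappa$, the variable $X_l$ can be simulated from $(W_{[l-1]},Y)$, which is part of $E_l$ in the last step of the main run. Hence $I(W_l;X_l|\Omega_l)\le\theta_l$, and so $I(W_l;X_l)\le I(R_l;X_l)+\theta_l$. This proves $\sum_{l\le m}I(W_l;X_l)=O(sN)$.

Now separate the destinations $j<l$, $j=l$ and $j>l$. Using (\ref{eq:upper}) with $v=0$ and $t=\nu$, we get
\begin{equation}\label{eq:err}
\sum_{l,j\le m}I(S_{l,j};X_l)\le\sum_{l\le m}\big[\Phi_\nu(l-1)+\Phi_\nu(k-l)+(2\nu+1)I(W_l;X_l)\big]=O(sN).
\end{equation}

\subsubsection{Averaging}
Fix $i<\nu$, and let $Z_l$ now denote the final channels of run $i$. Let $\kappa<m\le k-i$ and $1\le t\le\nu+1$. Add (\ref{eq:step2}), with destination set $[m]$, over the $\nu+1$ steps of the run. By (\ref{eq:pin}), (\ref{eq:err}) and the definition of $N'$,
\[
\sum_{l=1}^k\phi_t^{l,[m]}(Z_l)\ge\sum_{u=0}^{\nu}\ \sum_{T\in\mathcal F_{\min(u,i)}}g(T)\big(|T\cap[m]|-t\big)-O\big(s(N+N')\big).
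\]
Indeed, the inner sum over $\mathcal F_v$ equals $my_\nu-tD_\nu+s(mb_v-ta_v)$.

Take $T\in\mathcal F_i$ with $g(T)\ne0$, and let $v$ be least with $T\in\mathcal F_v$. Then $T$ occurs for $\nu+1-v$ values of $u$. Minimality of $v$ forces $|T\cap[k-v]|=\nu+1-v$. So $T$ occurs once for each $l\in T$ such that $T\in\mathcal F_{\min(k-l,i)}$. Regroup the double sum by $l$, and apply (\ref{eq:wg}) with $A=[k-\min(k-l,i)]\setminus\{l\}$. Writing $v_l=\min(k-l,i)+1$, we obtain
\begin{equation}\label{eq:avg}
\sum_{l=1}^k\Delta_l\ge-O\big(s(N+N')\big),\qquad
\Delta_l:=\phi_t^{l,[m]}(Z_l)-\big|[m]\setminus\{l\}\big|\,b_{v_l}+\big(t-\mathbf 1\{l\le m\}\big)a_{v_l}.
\end{equation}
Each of the fewer than $\nu$ nodes $l>k-i$ has the same final channel as in the main run. So $\Delta_l\le O(sN)$ for these nodes, by (\ref{eq:drop}) and (\ref{eq:sub}).

First take $m=k-i$ and $t\in\{\nu-i,\nu-i+1\}$. For $l\le m$, (\ref{eq:lin}) and (\ref{eq:upper}) at level $i+1$ give
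\[
\Delta_l=\phi_{t-1}^{l,[m]\setminus\{l\}}(Z_l)-\Phi^*_{t-1}(m-1)\le O(N).
\]
Thus (\ref{eq:avg}) gives $\sum_{l\le\kappa}\Delta_l\ge-O(s(N+N'))$. The value of $V^{(i+1)}$ is the average of the values of these $\kappa$ channels. As $i$ was arbitrary,
\begin{equation}\label{eq:N}
N=O\big(s(N+N')/k\big).
\end{equation}
The same estimates show that every $Z_l$ with $l\le k-i$ is $\eta$-close at level $i+1$ on $[k-i]\setminus\{l\}$, with $\eta=O(kN+s(N+N'))$.

Next suppose $i+1<\nu$, and take $t=1$ and any $m$ with $\kappa<m\le k-i$. By (\ref{eq:sub}), each of the $\nu$ nodes $l>\kappa$ has $\Delta_l\le O(\eta)$. Hence (\ref{eq:avg}) gives
\[
\sum_{j\le m-1}I(S_{q,j};V^{(i+1)})-(m-1)b_{i+1}=\frac1\kappa\sum_{l\le\kappa}\Delta_l\ge-O\big(N+s(N+N')/k\big).
\]
So $N'=O(N+s(N+N')/k)$. With (\ref{eq:N}), this gives $N+N'=O(s(N+N')/k)$.

If $k\ge(2\nu)^Cs$ and $C$ is large enough, it follows that $N=N'=0$. Then (\ref{eq:upper}) gives $\delta=0$, a contradiction. \done

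\section{Conclusion}\label{sec:concl}
For all $n>d\ge k\ge3$, no code, linear or not, can halve a nonzero excess storage of the cascade codes, and no code can improve their first segment or their last two segments. The cascade code of mode $\nu$ is itself optimal when $k\ge(2\nu)^C(d-k+1)$. This last result concerns corner points only, and we have not optimized $C$. For $d>k\ge5$, our bounds leave a gap on the segments between modes $2$ and $k-2$.

\end{document}
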